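\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\textsc{CorrectOne}}
\newcommand{\loc}{\textsc{CorrectLocal}}

\title{Iterative Correction of Sensor Degradation from Noisy Measurements:\\
Consistency and the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a degradation function from two noisy sensors that
observe the same unknown signal under different exposures. Kolar, \v{S}ikonja
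and Treven proved that an iterative ratio correction converges when the
measurements are exact, and left the noisy case open. We show that their
iteration with an isotonic fit is inconsistent under Gaussian noise, and we
repair it. The repaired iteration terminates after finitely many rounds. It is
uniformly consistent for all continuous monotone degradation functions and all
exposures allowed by their theorem, with no smoothness assumption on the signal.
For regular exposures and $\beta$-H\"older degradation, $O(\log n)$ rounds on
$n$ pairs of measurements give uniform error $O(n^{-\beta/(2\beta+1)}\log n)$,
without knowledge of $\beta\in(0,1]$. A matching lower bound shows that no
estimator has a better rate, even in the logarithmic factor. Fusing the
corrected measurements recovers a $\beta$-H\"older signal at the same rate,
which is again optimal.
\end{abstract}

\section{Introduction}

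Radiometers that monitor the Sun from space lose sensitivity as radiation
accumulates on them. Missions therefore carry a main sensor and an identical
back-up that is exposed less often. The back-up also degrades, so the loss of
sensitivity has to be inferred by comparing two imperfect records.

\citet{kolar} proposed the iteration \one{} for this task. It fits a curve to
the ratio of the main record to the corrected back-up record, corrects the
back-up with this curve, and repeats. Their main theorem states that the
corrected records converge pointwise to the true signal, provided that both
sensors are observed at all times and without noise. They conjectured from
simulations that convergence persists under noise.

The difficulty is that the iteration does not damp errors. The degradation at a
given exposure is a product of ratios taken at smaller and smaller exposures,
and an error in any factor is passed on in full.

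The aim of this paper is to settle the noisy problem. We show that the iteration
with a plain isotonic fit can stall without correcting the back-up at all. We
then change the fitting step and prove uniform convergence from discrete noisy
samples for general exposures. For regular exposures and $\beta$-H\"older
degradation, the new iteration attains the rate
\[
 n^{-\beta/(2\beta+1)}\log n,
\]
and this is the exact order of the minimax risk (Theorem~\ref{thm:main}). It is
slower than the uniform rate $(\log n/n)^{\beta/(2\beta+1)}$ of ordinary
regression \citep{stone}, which would apply if the signal were known.

\subsection{Related Work}

Corrections tailored to particular radiometers are described by \citet{anklin}.
The model and the iteration studied here are due to \citet{kolar}, whose
correction and fusion methods were applied to solar irradiance records by
\citet{finsterle} and \citet{montillet}. We know of no earlier consistency
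theorem or lower bound for the noisy model. The noiseless iteration computes the
classical series solution of the functional equation $f-f\circ e=g$
\citep{kuczma}. With a fitting step it resembles fitted value iteration
\citep{gordon}. Isotonic fits were used in that setting by \citet{vdl}, who
bound a calibration error.

Several of our tools are standard. Bounding an isotonic fit by fixing one end of
the interval in its min--max formula follows \citet{zhang} and \citet{cgs}. The
simultaneous control of interval averages and the form of our safety margin come
from confidence bands for monotone functions \citep{dumbgen,yang}. Our weights
produce the ratio-of-sums estimator of survey sampling \citep{cochran}. The
lower bound combines an Assouad-type product prior \citep{tsybakov} with the
familiar greedy path in a branching random walk.

Section~\ref{sec:model} gives the model and the algorithm.
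Section~\ref{sec:conv} proves the convergence results and the lower bound, and
Section~\ref{sec:fusion} applies them to the signal. The appendix treats
smoother and non-monotone degradation under proportional exposures.

\subsection{Notation}

Parentheses indicate functions of time and square brackets indicate samples. The
main sensor is $a$, the back-up is $b$, and the true signal is $s$. We write
$x^+=\max(x,0)$, and $\omega_F$ for the modulus of continuity of $F$. Positive
constants $c,C$ may change from line to line. They, and the meaning of ``large
$n$'', depend only on the fixed model parameters introduced below.

\section{Degradation Modeling and Correction}\label{sec:model}

\subsection{Degradation Modeling}

Both sensors are read at the times $t_k=k/n$, $1\le k\le n$:
\begin{equation}\label{eq:model}
 a[k]=s(t_k)\,d(e_a(t_k))+\eps_a[k],\qquad
 b[k]=s(t_k)\,d(e_b(t_k))+\eps_b[k].
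\end{equation}
Fix $0<s_-<s_+$, $0<d_-<1$ and $\sigma,L>0$. The signal is an arbitrary unknown
function $s:[0,1]\to[s_-,s_+]$. The pairs $(\eps_a[k],\eps_b[k])$ are
independent, and each coordinate $\eps$ satisfies
$\E\exp(\lambda\eps)\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$. This
includes centered Gaussian noise.

The unknown $d$ belongs to the class $\cD$ of continuous nonincreasing functions
$[0,1]\to[d_-,1]$ with $d(0)=1$. Monotonicity is part of the model of
\citet{kolar}, although their noiseless theorem does not use it. For
$0<\beta\le1$, let $\cD_\beta$ consist of the $d\in\cD$ with
$|d(x)-d(y)|\le L|x-y|^\beta$. Throughout,
\[
 h=n^{-1/(2\beta+1)},\qquad \delta=h^\beta=(nh)^{-1/2}.
\]

The exposures are known. We call them \emph{admissible} if they are continuous
and vanish at $0$, $e_a$ is strictly increasing with $e_a(1)=1$, and
$0\le e_b<e_a$ on $(0,1]$. Up to units, these are the hypotheses of
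\citet[Theorem~1]{kolar} on a bounded time interval. We call them \emph{regular}
if also, for some $0<\kappa\le q<1$ and all $t<t'$,
\[
 \kappa\le\frac{e_a(t')-e_a(t)}{t'-t}\le\frac1\kappa,\qquad
 \kappa\le\frac{e_b(t')-e_b(t)}{e_a(t')-e_a(t)}\le q.
\]
As in their paper, put $e=e_a^{-1}\circ e_b$, so that $e(t)<t$ for $t>0$. For
regular exposures the difference quotients of $e$ lie in
$[\kappa^3,\kappa^{-2}]$, and
\begin{equation}\label{eq:drift}
 t-e(t)\ge\kappa\,(e_a(t)-e_b(t))\ge\kappa^2(1-q)\,t.
\end{equation}

\subsection{Degradation Iterative Correction}

The nonincreasing least squares fit to numbers $y_i$ with positive weights
$\alpha_i$ takes at $j$ the value \citep[Section~1.4]{rwd}
\begin{equation}\label{eq:minmax}
 \min_{l\le j}\ \max_{r\ge j}\
 \frac{\sum_{i=l}^r\alpha_iy_i}{\sum_{i=l}^r\alpha_i}.
\end{equation}
Requiring the fit to start from $1$ at exposure zero truncates these values at
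$1$. By \emph{isotonic} \one{} we mean the following instance of the algorithm
of \citet{kolar}. Start with $b_c=b$. Compute the truncated fit $\hat d$ to
$a[k]/b_c[k]$ against $e_a(t_k)$, with equal weights and linear or stepwise
interpolation. Set $b_c[k]=b[k]/\hat d(e_b(t_k))$ and repeat.

We keep this loop, but use a weighted fit on a local window, with a small margin
against overcorrection. First we pool the samples, so that the weights are
positive with high probability. Let
\[
 m=\lceil\log^3n\rceil,\qquad N=\lfloor n/m\rfloor,\qquad \rho=m/n,\qquad
 u_j=j\rho.
\]
For $1\le j\le N$, block $j$ consists of the $k$ with $(j-1)m<k\le jm$. Let
$A_j$ and $B_j$ be the averages of $a$ and $b$ over it. Define
\[
 p(j)=\Big\lfloor\rho^{-1}\min_{k\in\text{block }j}e(t_k)\Big\rfloor,\qquad
 \ell_j=\min_{j/2\le i\le N}\,(i-p(i)),\qquad w_j=\lfloor\ell_j/4\rfloor.
\]
Thus the back-up in block $j$ has about the exposure that the main sensor had at
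time $u_{p(j)}$. We have $0\le p(j)<j$ and $1\le\ell_j\le j$, and $\ell_j$ is
nondecreasing. The window and the margin at $j$ are given by
\[
 r_j=\min(j+w_j,N),\qquad W_j=\{j-w_j,\dots,r_j\},\qquad
 \pi_j=\frac{\log n}{\sqrt{m(r_j-j+1)}}.
\]
We also set $r_0=0$. Algorithm~\ref{alg} uses only the data and the exposures.

\begin{algorithm}[ht]
\caption{$\loc(a,b,e_a,e_b)$}\label{alg}
\begin{algorithmic}[1]
\State If some $A_j$ or $B_j$ is not positive, \textbf{return} $\hat d\equiv1$
\State $D_j\gets1$ for $0\le j\le N$
\Repeat
 \State $y_i\gets A_iD_{p(i)}/B_i$ for $1\le i\le N$
   \Comment{Main record over corrected back-up}
 \For{$1\le j\le N$}
  \State $z\gets$ value at $j$ of the fit \eqref{eq:minmax} to
    $(y_i)_{i\in W_j}$ with weights $B_i$
  \State $D_j\gets\min\{1,\ z\exp(\pi_j)\}$
 \EndFor
\Until{$D$ does not change}
\State $\hat d(e_a(u_j))\gets\min_{0\le i\le j}D_i$ for $0\le j\le N$
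\State \textbf{return} $\hat d$, interpolated linearly and constant after
  $e_a(u_N)$
\end{algorithmic}
\end{algorithm}

The output is positive, continuous and nonincreasing, with $\hat d(0)=1$. The
corrected records are $a_c[k]=a[k]/\hat d(e_a(t_k))$ and
$b_c[k]=b[k]/\hat d(e_b(t_k))$.

\section{Convergence Theorems}\label{sec:conv}

We begin with the simplest exposures and show why the fitting step must change.
Part (a) below is caused by the heavy tails of individual ratios. Part (b) shows
that a global fit is suboptimal even when these are absent, because late noise
can hide early degradation.

\begin{proposition}[\one{} for $e_a(t)=t$ and $e_b(t)=t/2$]\label{prop:fail}
Let $n$ be even and let all noise variables be independent centered Gaussians,
with variances $\sigma_a^2>0$ and $\sigma_b^2$ for the two sensors. Let
$\mathcal S$ be the event that every iterate of isotonic \one{} equals $1$ on
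$[0,1/2]$.
\begin{enumerate}
\item[(a)] If $\sigma_b>0$, then $\liminf_n\PP(\mathcal S)>0$ for every $s$ and
$d$. Hence the method is inconsistent whenever $d(1/2)<1$, under any stopping
rule.
\item[(b)] If $\sigma_b=0$, there are signals $s_n$ and functions
$d_n\in\cD_\beta$ such that $\liminf_n\PP(\mathcal S)>0$ and
$1-d_n(1/2)\ge cn^{-\beta/(2\beta+2)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here constants may depend on $\sigma_a,\sigma_b$. Put $y[k]=a[k]/b[k]$ and
suppose that
\begin{equation}\label{eq:stall}
 \sum_{k=l}^n(y[k]-1)\ge0\qquad\text{for all }l\le n/2.
\end{equation}
By \eqref{eq:minmax} the first fit equals $1$ on $[0,1/2]$. Then $b_c=b$, and
all later rounds repeat the first. So \eqref{eq:stall} implies $\mathcal S$.

(a) The densities $\varphi_k$ of $b[k]$ are uniformly bounded, uniformly
Lipschitz, and uniformly positive on $[-1,1]$. For $E_k=\{|b[k]|\ge1/n\}$ this
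gives $\PP(E_k^c)\le C/n$, $\E[b[k]^{-2};E_k]\le Cn$ and
\[
 \big|\E[b[k]^{-1};E_k]\big|
 \le1+\int_{1/n}^1\frac{|\varphi_k(x)-\varphi_k(-x)|}{x}\,dx\le C.
\]
Given $E_k$, the ratio $y[k]$ therefore has mean $O(1)$ and variance $O(n)$. For
a constant $\Lambda\ge2$ and $k>n/2$, let
\[
 \Omega_k=\{a[k]\ge1,\ 0<b[k]<1/(\Lambda n)\}\cap\bigcap_{i\ne k}E_i.
\]
These events are disjoint, and each has probability at least $c/(\Lambda n)$.
Given $\Omega_k$, the other ratios remain independent. If $\Lambda$ is large,
Kolmogorov's inequality shows that
$\max_l|\sum_{i\ge l,\,i\ne k}(y[i]-1)|\le\Lambda n/2$ with conditional
probability at least $1/2$. Since $y[k]-1\ge\Lambda n/2$ on $\Omega_k$,
\eqref{eq:stall} has probability at least $c/(4\Lambda)$.

(b) Let $\tau=n^{-1/(2\beta+2)}$. Take $d_n(x)=\exp(-\gamma\min(x,\tau)^\beta)$
and $s_n(t)=s_-/d_n(t/2)$, with a small constant $\gamma>0$. Then $b\equiv s_-$.
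The numbers $1-\E y[k]$ lie in $[0,\gamma\tau^\beta]$ and vanish for
$t_k>2\tau$, so their sum is at most $2\gamma\sqrt n$. With probability at least
$1/2$, all sums $\sum_{k=l}^{n/2}\eps_a[k]$ are at least $-\sigma_a\sqrt n$.
Independently, $\sum_{k>n/2}\eps_a[k]\ge(\sigma_a+2\gamma s_-)\sqrt n$ with a
fixed positive probability. Together these events imply \eqref{eq:stall}.
\end{proof}

We turn to \loc. Write $j\to j'$ if $j\ge1$ and $j'=p(i)$ for some $i\in W_j$.
The update of $D_j$ uses only the $D_{j'}$ with $j\to j'$.

\begin{proposition}[Termination]\label{prop:stop}
For admissible exposures, $j\to j'$ implies
\begin{equation}\label{eq:arrow}
 j'\le j-\tfrac34\ell_j,\qquad r_{j'}<j-w_j,
\end{equation}
and the loop ends after at most $N+1$ rounds. For regular exposures there is a
constant $\theta\in(0,1)$ such that $j\to j'$ implies $j'\le\theta j$, and the
loop ends after $O(\log n)$ rounds.
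\end{proposition}

\begin{proof}
Every $i\in W_j$ is at least $j/2$, so $j'=p(i)\le j+w_j-\ell_j$. This gives the
first inequality. Since $w$ is nondecreasing, we also get
$r_{j'}\le j+2w_j-\ell_j<j-w_j$. The value $D_0$ never changes. By induction,
$D_j$ is final after as many rounds as there are arrows in the longest chain
from $j$, which is at most $j$. Finally, $i-p(i)\ge(u_i-e(u_i))/\rho$, so
\eqref{eq:drift} gives $\ell_j\ge cj$ for regular exposures.
\end{proof}

From now on $D$ denotes the final vector. Put
\[
 f=-\log(d\circ e_a),\quad f_j=f(u_j),\quad \Delta_j=-\log D_j-f_j,\quad
 \omega=\omega_f,\quad \rho'=\rho+\omega_e(\rho).
\]
The function $f$ is continuous and nondecreasing, and $f_0=\Delta_0=0$. For
every integer $0\le w\le N$,
\begin{equation}\label{eq:output}
 \|\hat d-d\|_\infty\le\omega(\rho)+\omega(w\rho)
 +\max\Big\{\max_{j\le N}\Delta_j^+,\ \max_{j\le N-w}|\Delta_j|\Big\}.
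\end{equation}
Indeed, $-\log\hat d(e_a(u_j))=\max_{i\le j}(f_i+\Delta_i)$. This is at most
$f_j+\max_i\Delta_i^+$, and at least the term with $i=\min(j,N-w)$. The map
$x\mapsto\exp(-x)$ is $1$-Lipschitz on $[0,\infty)$, and interpolation costs at
most $\omega(\rho)$.

For an integer interval $I\subseteq\{1,\dots,N\}$, define
\[
 \zeta_I=\frac1{m|I|}\bigg(
 \Big|\sum_{i\in I}\sum_{k\in\text{block }i}\exp(-f_{p(i)})\,\eps_a[k]\Big|
 +\Big|\sum_{i\in I}\sum_{k\in\text{block }i}\eps_b[k]\Big|\bigg).
\]
Let $G$ be the event that $\zeta_I\le6\sigma\sqrt{\log n/(m|I|)}$ for all $I$.
The sub-Gaussian tail bound and a union bound give $\PP(G^c)\le4n^{-5/2}$.
Taking $|I|=1$ shows that on $G$, for large $n$, all $A_i$ and $B_i$ lie in
$[s_-d_-/2,\,2s_+]$. In particular, the algorithm passes its first line.

On $G$, the error inherited from earlier blocks is measured by
\[
 M_I=-\log\sum_{i\in I}\alpha_i\exp(-\Delta_{p(i)}),\qquad
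 \alpha_i=\frac{A_i\exp(-f_{p(i)})}{\sum_{i'\in I}A_{i'}\exp(-f_{p(i')})}.
\]
The $\alpha_i$ are positive, sum to $1$, and are at most $C/|I|$. Hence $M_I$
lies between the least and the greatest of the $\Delta_{p(i)}$, $i\in I$.
Jensen's inequality for $x\mapsto x^{\lambda}$ and $x\mapsto x^{-\lambda}$ gives
\begin{equation}\label{eq:jensen}
 \exp(\lambda|M_I|)\le\frac C{|I|}\sum_{i\in I}\exp(\lambda|\Delta_{p(i)}|)
 \qquad(\lambda\ge1),
\end{equation}
with $C$ independent of $\lambda$. Let $\cI_j(w)$ be the family of integer
intervals $I$ with $j\in I\subseteq W_j$ and $|I|>w$.

\begin{proposition}[One correction step]\label{prop:step}
Let the exposures be admissible, $d\in\cD$, and $n$ large. On $G$, for
$1\le j\le N$,
\begin{equation}\label{eq:onesided}
 \Delta_j^+\le f_{r_j}-f_j+\max_{j\to j'}\Delta_{j'}^+,\qquad
 |\Delta_j|\le f_{r_j}.
\end{equation}
Moreover, for each integer $0\le w\le r_j-j$ there is $I\in\cI_j(w)$ with
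\begin{equation}\label{eq:step}
 |\Delta_j|\le\omega(w\rho)+2\omega(\rho')+\pi_j+C\zeta_I+|M_I|.
\end{equation}
\end{proposition}

\begin{proof}
For $I=[l,r]$ let
\[
 Q_I=\frac{\sum_{i\in I}A_iD_{p(i)}}{\sum_{i\in I}B_i},\qquad
 R_I=\frac{\sum_{i\in I}A_i\exp(-f_{p(i)})}{\sum_{i\in I}B_i},
\]
so that $-\log Q_I=-\log R_I+M_I$. Without noise, $R_I$ would be an average of
the numbers $\exp\{-f(t_k)+f(e(t_k))-f_{p(i)}\}$, for $k$ in block $i\in I$,
with weights $s(t_k)d(e_b(t_k))$. For such $k$ we have $u_i-\rho<t_k\le u_i$ and
$u_{p(i)}\le e(t_k)\le u_{p(i)}+\rho'$. Therefore
\[
 f_i-2\omega(\rho')\le f(t_k)-f(e(t_k))+f_{p(i)}\le f_i.
\]
With or without noise, the numerator and denominator of $R_I$ are at least
$c|I|$. So the noise changes $\log R_I$ by at most $C\zeta_I$, and
\begin{equation}\label{eq:Q}
 f_l-2\omega(\rho')-C\zeta_I+M_I\le-\log Q_I\le f_r+C\zeta_I+M_I.
\end{equation}
Since $D$ is a fixed point, \eqref{eq:minmax} gives
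\[
 \Delta_j=\max\Big\{-f_j,\ \max_{l\le j}\min_{r\ge j}\big(-\log Q_{[l,r]}\big)
 -f_j-\pi_j\Big\},\qquad l,r\in W_j.
\]
Choose $r=j+w$ for an upper bound and $l=j-w$ for a lower bound. By
\eqref{eq:Q}, there are $I,I'\in\cI_j(w)$ such that
\begin{align*}
 \Delta_j&\le\big(f_{j+w}-f_j+C\zeta_I-\pi_j+M_I\big)^+,\\
 \Delta_j&\ge f_{j-w}-f_j-2\omega(\rho')-C\zeta_{I'}-\pi_j+M_{I'}.
\end{align*}
This proves \eqref{eq:step}. If $w=r_j-j$, then $C\zeta_I\le\pi_j$ on $G$ for
large $n$, which gives the first part of \eqref{eq:onesided}. Since $r_{j'}<j$
whenever $j\to j'$, induction yields $\Delta_j^+\le f_{r_j}$. Finally,
$\Delta_j\ge-f_j\ge-f_{r_j}$.
\end{proof}

The second bound in \eqref{eq:onesided} controls the error near time zero,
however many correction steps take place there. This allows us to treat general
exposures.

\begin{proposition}[\loc{} for admissible exposures]\label{prop:cons}
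For admissible exposures and $d\in\cD$ there are numbers $\eta_n\to0$, not
depending on $s$, such that $\|\hat d-d\|_\infty\le\eta_n$ on $G$.
\end{proposition}

\begin{proof}
Fix $\tau\in(0,1/2)$ and let $\mu=\min_{\tau/2\le t\le1}(t-e(t))>0$. If
$u_j\le\tau$, then $|\Delta_j|\le f(2\tau)$ by \eqref{eq:onesided}. If
$u_j>\tau$, then $\ell_j\ge\mu/\rho$, so an arrow from $j$ lowers $u_j$ by at
least $3\mu/4$. Every chain thus reaches $[0,\tau]$ within $3/\mu$ steps. At
each step apply \eqref{eq:step} with $w=0$, using
$\pi_j+C\zeta_I\le C/\sqrt{\log n}$. By \eqref{eq:output} with $w=0$,
\[
 \|\hat d-d\|_\infty\le\omega(\rho)+f(2\tau)
 +\frac3\mu\Big(2\omega(\rho')+\frac C{\sqrt{\log n}}\Big).
\]
Let $n\to\infty$ and then $\tau\to0$.
\end{proof}

For regular exposures a chain has $O(\log n)$ steps. Bounding the noise at every
step by its worst case on $G$ would lose a power of $\log n$. We avoid this loss
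by using the fact that successive steps read disjoint data. We also need the
discrete maximal inequality of \citet{hl}: for $x\in\ell^2(\mathbb Z)$,
\begin{equation}\label{eq:HL}
 \sum_j\Big(\sup_{I\ni j}\frac1{|I|}\sum_{i\in I}|x_i|\Big)^2\le C\sum_ix_i^2,
\end{equation}
where $I$ ranges over finite integer intervals and $C$ is absolute.

\begin{proposition}[\loc{} for regular exposures]\label{prop:rate}
For regular exposures, $d\in\cD_\beta$ and large $n$, we have
$\|\hat d-d\|_\infty\le C\delta\log n$ with probability at least $1-n^{-2}$.
\end{proposition}

\begin{proof}
\emph{Scales.} Let $w=\lceil h/\rho\rceil$. Then $w\rho\le2h$ and
$mw\ge\delta^{-2}$. Since $\omega(x)\le Cx^\beta$ and $\rho'\le C\rho$, the first
two terms on the right of \eqref{eq:step} are at most $C\delta$. For
$1\le j\le\theta N$ we have $r_j-j+1\ge cj$. Choose $C_1\ge1$ so that
$r_j-j\ge w$ whenever $C_1w<j\le\theta N$, and put
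\[
 n_\nu=\min(\theta^{-\nu}C_1w,\ \theta N),\qquad\nu=0,1,\dots
\]
This sequence starts at $C_1w$ and reaches $\theta N$ within $C\log n$ steps. If
$n_{\nu-1}<j\le n_\nu$, then all arrows from $j$ end in $[0,n_{\nu-1}]$, and
\begin{equation}\label{eq:margin}
 \pi_j\le C\theta^{\nu/2}\delta\log n.
\end{equation}

\emph{Local noise.} For $n_0<j\le\theta N$ let
$Z_j=\delta^{-1}\max_{I\in\cI_j(w)}\zeta_I$. Consider the intervals with
$2^iw<|I|\le2^{i+1}w$, and split both sums in $\zeta_I$ at the start of block
$j$. If $\zeta_I>z\delta$, one of the four resulting sums exceeds
$z\delta2^iwm/4$ in absolute value. Each is a partial sum, from a fixed starting
point, of at most $2^{i+1}wm$ independent sub-Gaussian terms. Doob's inequality
for their exponentials, together with $\delta^2wm\ge1$, gives
\[
 \PP(Z_j>z)\le8\sum_{i\ge0}\exp\big(-2^iz^2/(64\sigma^2)\big).
\]
Thus, for each fixed $\lambda$, $\E\exp(\lambda Z_j)$ is bounded uniformly in
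$j$ and $n$.

\emph{A dominating process.} Let $C_2$ be a large constant. On the whole
probability space, define $X_j=\exp(C_2)$ for $0\le j\le n_0$, and for
$n_0<j\le\theta N$ define
\[
 X_j=\exp\big(C_2(1+Z_j)+\pi_j/\delta\big)\,Y_j,\qquad
 Y_j=\max_{I\in\cI_j(w)}\frac1{|I|}\sum_{i\in I}X_{p(i)}.
\]
On $G$ we have $\exp(|\Delta_j|/\delta)\le X_j$. For $j\le n_0$ this holds
because $|\Delta_j|\le f_{r_j}\le C\delta$. For larger $j$ it follows by
induction from \eqref{eq:step} and \eqref{eq:jensen} with $\lambda=1/\delta$.

By induction, $X_j$ depends only on the noise in blocks up to $r_j$. By
\eqref{eq:arrow}, $Y_j$ then depends only on blocks that precede $W_j$, whereas
$Z_j$ depends only on blocks in $W_j$. So $Y_j$ and $Z_j$ are independent, and
\eqref{eq:margin} gives
\[
 \E X_j^2\le C\exp(C\theta^{\nu/2}\log n)\,\E Y_j^2
 \qquad(n_{\nu-1}<j\le n_\nu).
\]
The difference quotients of $e$ are at least $\kappa^3$, so $p$ takes each value
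at most $1+\kappa^{-3}$ times. Apply \eqref{eq:HL} with $x_i=X_{p(i)}$ when
$1\le i\le N$ and $p(i)\le n_{\nu-1}$, and with $x_i=0$ otherwise. This gives
\[
 \sum_{n_{\nu-1}<j\le n_\nu}Y_j^2\le C\sum_{0\le j\le n_{\nu-1}}X_j^2.
\]
Hence $S_\nu=\sum_{0\le j\le n_\nu}\E X_j^2$ satisfies $S_0\le Cn$ and
$S_\nu\le C\exp(C\theta^{\nu/2}\log n)S_{\nu-1}$. There are at most $C\log n$
scales and $\sum_\nu\theta^{\nu/2}<\infty$, so
$\sum_{j\le\theta N}\E X_j^2\le n^C$. By Markov's inequality, on $G$ and outside
an event of probability $n^{-3}$,
\[
 \max_{j\le\theta N}|\Delta_j|\le C\delta\log n.
\]

\emph{The last step.} All arrows end in $[0,\theta N]$. If $\theta N<j\le N-w$,
then $r_j-j\ge w$ for large $n$. For such $j$ and $I\in\cI_j(w)$ we have
$\pi_j+C\zeta_I\le C\delta\log n$ on $G$, so \eqref{eq:step} gives
$|\Delta_j|\le C\delta\log n$. If $j>N-w$, then \eqref{eq:onesided} gives
$\Delta_j^+\le\omega(w\rho)+C\delta\log n$. Now apply \eqref{eq:output}.
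\end{proof}

Next we show that the full logarithm is unavoidable. We place perturbations of
size $\delta$, each too small to be identified reliably, at the vertices of a
binary tree of depth $c\log n$. The errors add along branches, and on some
branch their sum is proportional to the depth.

\begin{proposition}[Lower bound for regular exposures]\label{prop:lower}
Fix any regular exposures. Let the $\eps_b[k]$ be independent
$\mathcal N(0,\sigma^2)$ variables, independent of $\eps_a$. For large $n$, all
estimators $\tilde d$ and $\tilde s$ satisfy
\[
 \sup_{d,s}\E\|\tilde d-d\|_\infty\ge c\delta\log n,\qquad
 \sup_{d,s}\E\|\tilde s-s\|_\infty\ge c\delta\log n.
\]
The suprema are over $d\in\cD_\beta$ and signals with
$\omega_s(x)\le Lx^\beta$. The bounds persist if the main sensor is observed at
all times without noise.
\end{proposition}

\begin{proof}
\emph{The tree.} Let $\phi=e_b\circ e_a^{-1}$, extended to $[0,\infty)$ with
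slope $q$. It fixes $0$, and its difference quotients lie in $[\kappa,q]$.
Powers of maps denote iterates. Fix an integer $\nu$ with
$K:=q^{-\nu}\ge\max(6,2^{1/\beta})$. The map $\Psi=\phi^{-\nu}$ expands distances
by a factor between $K$ and $\kappa^{-\nu}$. For binary words $v$ define
\[
 z_\emptyset=\frac{4h}{1-q},\qquad z_{v0}=\Psi(z_v)-2h,\qquad
 z_{v1}=\Psi(z_v)+2h,
\]
and let $I_v=[z_v-h,z_v+h]$ and $I_v'=[z_v-h/2,z_v+h/2]$. Since $K\ge6$,
\begin{equation}\label{eq:nest}
 I_{v0}\cup I_{v1}\subseteq\Psi(I_v').
\end{equation}
In particular, the intervals of level $|v|=l$ lie in $J_l=\Psi^l(I_\emptyset)$.
Take $T=\lfloor c\log n\rfloor$ with $c$ so small that $J_T\subseteq[0,1]$. We
use the words with $1\le|v|\le T$.

The interval $\phi(I_\emptyset)$ lies to the left of $I_\emptyset$, at distance
at least $z_\emptyset-h-q(z_\emptyset+h)\ge2h$. So an orbit of $\phi$ meets
$I_\emptyset$ at most once. Applying $\Psi^l$, we see that an orbit meets $J_l$
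at most once, and that $J_{l-1}$ lies at least $2hK^l$ to the left of $J_l$.
Also, if two words of length $l$ first differ at letter $l-i$, then by
\eqref{eq:nest} their intervals are at least $2hK^i$ apart. Thus the $I_v$ are
disjoint. Furthermore, for $i\ge0$,
\begin{equation}\label{eq:count}
 \text{an interval of length less than $2hK^i$ meets at most $2^i$ of the $I_v$.}
\end{equation}
Indeed, if it meets a level $l\ge i$, then it meets no other level, and the words
it meets share their first $l-i$ letters. Otherwise it meets only levels below
$i$, which contain fewer than $2^i$ words in total.

\emph{The hypotheses.} Let $g_{v,1}$ be the continuous ramp that rises linearly
from $0$ to $1$ on $[z_v-h,z_v-h/2]$ and is constant on either side. Let
$g_{v,0}$ be the ramp that rises on $[z_v+h/2,z_v+h]$. Then $g_{v,1}-g_{v,0}$
equals $1$ on $I_v'$ and vanishes outside $I_v$. For bits
$\vartheta=(\vartheta_v)$ and a small constant $\gamma>0$, define on $[0,1]$
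\[
 g_\vartheta=\gamma\delta\sum_vg_{v,\vartheta_v},\quad
 \Phi_\vartheta=\sum_{i\ge0}g_\vartheta\circ\phi^i,\quad
 d_\vartheta=\exp(-\Phi_\vartheta),\quad
 s_\vartheta=\frac{s_-}{d_\vartheta\circ e_a}.
\]
We bound the increment of $g_\vartheta$ over an interval of length $x$ using
\eqref{eq:count}. If $x<2h$, it is at most
$\gamma\delta\min(1,2x/h)\le2\gamma x^\beta$. If $2hK^{i-1}\le x<2hK^i$ with
$i\ge1$, it is at most
$\gamma\delta2^i\le2\gamma\delta K^{\beta(i-1)}\le2\gamma x^\beta$. Hence
$\Phi_\vartheta$ is nondecreasing, vanishes at $0$, and has H\"older constant at
most $2\gamma/(1-q^\beta)$. For small $\gamma$, all pairs
$(d_\vartheta,s_\vartheta)$ belong to the stated class.

If $y$ is a word of length $T$, then by \eqref{eq:nest} the orbit of $z_y$ visits
$I_v'$ for each prefix $v$ of $y$. It visits no other $I_v$, since it meets each
$J_l$ only once. Writing $v\preceq y$ for the nonempty prefixes, we obtain
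\begin{equation}\label{eq:branch}
 \Phi_\vartheta(z_y)-\Phi_{\vartheta'}(z_y)
 =\gamma\delta\sum_{v\preceq y}(\vartheta_v-\vartheta_v').
\end{equation}

\emph{The information in the data.} The noiseless main record is the constant
$s_-$, so the main sensor carries no information about $\vartheta$. The back-up
has means $s_-\exp(g_\vartheta(e_a(t_k)))$. The bit $\vartheta_v$ affects only
the samples with $e_a(t_k)\in I_v$, and these depend on no other bit. There are
at most $Cnh$ of them, and the bit changes each mean by at most $C\gamma\delta$.
The Kullback--Leibler divergence between their two possible laws is therefore at
most $C\gamma^2nh\delta^2=C\gamma^2$. For small $\gamma$, Pinsker's inequality
bounds the total variation distance by $1/2$.

Let the $\vartheta_v$ be independent fair bits. Given the data, draw
$\vartheta'$ from the posterior, independently of $\vartheta$. By the product
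structure, the variables $U_v=\vartheta_v-\vartheta_v'$ are independent and
centered. Each $\vartheta_v'$ is a randomized test for $\vartheta_v$, so
$\E|U_v|\ge1/4$. By Jensen's inequality,
\[
 \E\max(U_{v0},U_{v1})=\tfrac12\E|U_{v0}-U_{v1}|\ge\tfrac12\E|U_{v0}|\ge\tfrac18.
\]
Descend from the root, always moving to the child with the larger $U$, and to the
first child in a tie. The two new values at each step are independent of the
earlier choices. Hence $\E\max_y\sum_{v\preceq y}U_v\ge T/8$. Since $\vartheta$
and $\vartheta'$ have the same joint law with the data, \eqref{eq:branch} gives
\[
 2\,\E\|\tilde d-d_\vartheta\|_\infty
 \ge\E\|d_\vartheta-d_{\vartheta'}\|_\infty\ge d_-\gamma\delta T/8.
\]
The same argument applies to $\tilde s$, because
$\|s_\vartheta-s_{\vartheta'}\|_\infty\ge
s_-\|\Phi_\vartheta-\Phi_{\vartheta'}\|_\infty$.
\end{proof}

\begin{theorem}\label{thm:main}
In the noisy model \eqref{eq:model}, let $\hat d$ be the output of \loc.
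\begin{enumerate}
\item[(i)] For all admissible exposures, all $d\in\cD$ and all signals $s$, the
algorithm terminates, and $\|\hat d-d\|_\infty\to0$ almost surely as
$n\to\infty$.
\item[(ii)] For regular exposures it terminates after $O(\log n)$ rounds. For
every $\beta\in(0,1]$ and large $n$,
\[
 \sup_{d\in\cD_\beta,\ s}\E\|\hat d-d\|_\infty\le C\,n^{-\beta/(2\beta+1)}\log n.
\]
\item[(iii)] For every pair of regular exposures, independent
$\mathcal N(0,\sigma^2)$ noise, every $\beta\in(0,1]$ and large $n$,
\[
 \inf_{\tilde d}\ \sup_{d\in\cD_\beta,\ s}\E\|\tilde d-d\|_\infty
 \ge c\,n^{-\beta/(2\beta+1)}\log n,
\]
where the infimum is over all estimators.
\end{enumerate}
\end{theorem}

\begin{proof}
Termination is Proposition~\ref{prop:stop}. Part (i) follows from
Proposition~\ref{prop:cons} and the Borel--Cantelli lemma, since
$\PP(G^c)\le4n^{-5/2}$. Part (ii) follows from Proposition~\ref{prop:rate},
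since the error never exceeds $1$. Part (iii) follows from
Proposition~\ref{prop:lower}.
\end{proof}

\begin{remark}[No rate holds for all admissible exposures]
Let $1/2\ge\tau_n\downarrow0$ arbitrarily slowly. Choose a continuous $\chi$ with
$0<\chi(t)\le t/2$ for $t>0$ and $\chi\le1/n$ on $[0,2\tau_n]$ for every $n$.
This is possible because only finitely many of these constraints affect any
interval $[t,1]$ with $t>0$. Let $e_a(t)=t$ and $e_b(t)=t-\chi(t)$. Compare
$d\equiv1$ with $d(x)=\exp(-\gamma\min(x,\tau_n))$, taking $s=s_-/d$ in both
cases. The means of $a$ agree and those of $b$ differ by at most $C/n$. Under the
noise in (iii) the Kullback--Leibler divergence is $O(1/n)$, so every estimator
has worst-case risk at least $c\tau_n$ over $\cD_1$.
\end{remark}

\section{Data Fusion}\label{sec:fusion}

To recover the signal, we average the corrected measurements of both sensors,
weighting each by its estimated sensitivity. For a bandwidth $1/n\le\tau\le1$,
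let $\hat s(t)$ be the point of $[s_-,s_+]$ nearest to
\[
 \frac{\sum_{k\in J(t)}(a[k]+b[k])}
 {\sum_{k\in J(t)}\big(\hat d(e_a(t_k))+\hat d(e_b(t_k))\big)},\qquad
 J(t)=\{k:|t_k-t|\le\tau\}.
\]

\begin{corollary}
For admissible exposures, $d\in\cD$, continuous $s$ and $\tau=n^{-1/2}$, we have
$\|\hat s-s\|_\infty\to0$ almost surely. For regular exposures, $d\in\cD_\beta$,
$\omega_s(x)\le Lx^\beta$ and $\tau=h$, we have
$\E\|\hat s-s\|_\infty\le Cn^{-\beta/(2\beta+1)}\log n$ for large $n$. Under
independent $\mathcal N(0,\sigma^2)$ noise this is the minimax rate.
\end{corollary}

\begin{proof}
There are at most $n^2$ sets $J(t)$, each with at least $cn\tau$ elements. With
probability at least $1-n^{-2}$, all noise averages over these sets are at most
$C\sqrt{\log n/(n\tau)}$ in absolute value. If also
$\|\hat d-d\|_\infty\le d_-/2$, then the denominator is at least $d_-|J(t)|$.
Subtracting $s(t)$ times the denominator from the numerator gives
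\[
 \|\hat s-s\|_\infty\le C\Big(\|\hat d-d\|_\infty+\omega_s(\tau)
 +\sqrt{\log n/(n\tau)}\Big).
\]
The three claims now follow from Propositions~\ref{prop:cons}, \ref{prop:rate}
and~\ref{prop:lower}, as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

Iterative degradation correction converges under noise once its fitting step is
weighted, localized and given a small margin. Convergence is uniform and holds
for all admissible exposures. For regular exposures, one algorithm attains the
minimax rate for every H\"older exponent up to one. Our results assume known
exposures and noise that is independent in time, and the block size and margin
were chosen for the asymptotic analysis. We have not analyzed the smoothed or
parametric fits of \citet{kolar}. The optimal rates when $e_b(t)/e_a(t)\to1$ as
$t\to0$ also remain to be determined.

\appendix
\section{Appendix}

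\subsection{Convergence for Arbitrary Smoothness}

For proportional exposures, the same rate formula holds at every smoothness and
without monotonicity. The estimator below uses polynomial fits and depends on
$\beta$. For $\beta>0$ let $\bar\beta=\lceil\beta\rceil-1$. The $C^\beta$ norm is
the sum of the uniform norms of the derivatives of order at most $\bar\beta$ and
the $(\beta-\bar\beta)$-H\"older constant of the last one.

\begin{proposition}[$e_a(t)=t$ and $e_b(t)=qt$, $0<q<1$]
Let $\beta>0$ and let the noise be independent $\mathcal N(0,\sigma^2)$. Consider
all signals $s$ and all $d:[0,1]\to[d_-,1]$ with $d(0)=1$ and
$\|1-d\|_{C^\beta}\le L$. The minimax risk for $d$ in the uniform norm has order
$n^{-\beta/(2\beta+1)}\log n$, whether or not $d$ is required to be monotone.
\end{proposition}

\begin{proof}
\emph{Lower bound.} For $\beta\le1$, use the hypotheses of
Proposition~\ref{prop:lower}. For $\beta>1$, take a smooth $\psi$ supported in
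$[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. In that proof, replace $g_\vartheta$
by
\[
 g_\vartheta(x)=\gamma\|\psi'\|_\infty\,x
 +\gamma\delta\sum_v\vartheta_v\,\psi\big((x-z_v)/h\big).
\]
The bumps have disjoint supports and $\delta\le h$. So $g_\vartheta$ is
nondecreasing, with $C^\beta$ norm $O(\gamma)$. Since $g_\vartheta(0)=0$, the
same holds for $\Phi_\vartheta(x)=\sum_ig_\vartheta(q^ix)$ and for
$1-d_\vartheta$. The proof from \eqref{eq:branch} onward is unchanged.

\emph{Upper bound.} The function $\Gamma(t)=d(t)/d(qt)$ has bounded $C^\beta$
norm, takes values in $[d_-,1/d_-]$, and satisfies
$\E a[k]=\Gamma(t_k)\E b[k]$. Put $f=-\log d$ and
$g(t)=-\log\Gamma(t)=f(t)-f(qt)$. Partition $[0,1]$ into a first cell
$J_0=[0,h_0]$, where $h_0=2h/(1-q)$, and further cells of length between $h$ and
$2h$.

Fix a cell $J$, which contains $n_J\ge cnh$ sampling times. Let $V(t)$ be the
vector of monomials of degree at most $\bar\beta$ in the affine coordinate that
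maps $J$ to $[0,1]$. Let $\hat P$ be the polynomial of degree at most
$\bar\beta$ that solves
\[
 \sum_{t_k\in J}V(t_k)\big(a[k]-b[k]\hat P(t_k)\big)=0,
\]
with $\hat P=1$ if this system is singular. The mean of the matrix
$n_J^{-1}\sum b[k]V(t_k)V(t_k)^{\mathsf T}$ has least eigenvalue at least $c$.
By a union bound on the entries, with probability at least $1-n^{-2}$ the
matrices of all cells have least eigenvalue at least $c/2$. If $P$ is the Taylor
polynomial of $\Gamma$ of degree $\bar\beta$ at a point of $J$, then
\[
 \frac1{n_J}\sum_{t_k\in J}b[k]V(t_k)(\hat P-P)(t_k)
 =\frac1{n_J}\sum_{t_k\in J}V(t_k)\big(\eps_a[k]-P(t_k)\eps_b[k]\big)+O(\delta).
\]
Write $\delta Z_J$ for the Euclidean norm of the average on the right. The $Z_J$
are independent, and $\E\exp(Z_J)\le C$. Truncate $\hat P$ to $[d_-,1/d_-]$ and
let $\hat g$ be its negative logarithm. On the event above,
$|\hat g-g|\le C\delta(1+Z_J)$ on every cell $J$.

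On $J_0$, let $\sum_{i=0}^{\bar\beta}\hat c_i(t/h_0)^i$ be the $L^2(J_0)$
projection of $\hat g$ onto polynomials of degree at most $\bar\beta$, and set
\[
 \hat f(t)=\sum_{i=1}^{\bar\beta}\frac{\hat c_i}{1-q^i}\,(t/h_0)^i.
\]
Since $f(0)=0$, Taylor's formula gives
$f(t)=\sum_{i=1}^{\bar\beta}c_i(t/h_0)^i+O(\delta)$ on $J_0$. The function $g$ has
the same expansion with coefficients $(1-q^i)c_i$. Hence
$|\hat f-f|\le C\delta(1+Z_{J_0})$ on $J_0$.

For $t>h_0$ define $\hat f(t)=\hat g(t)+\hat f(qt)$. The points $t,qt,\dots$, up
to the first one in $J_0$, lie in distinct cells, because $x-qx>2h$ for
$x>h_0$. They determine a list of at most $C\log n$ cells, and
$|\hat f(t)-f(t)|\le C\delta\sum_J(1+Z_J)$, where the sum is over this list. The
list changes only when one of these points crosses a cell boundary, so at most
$n^2$ lists occur. For each list, independence and Markov's inequality give
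\[
 \PP\Big(\sum_JZ_J>C'\log n\Big)\le C^{C\log n}\,n^{-C'}\le n^{-4}
\]
if $C'$ is large. Thus $\min(1,\exp(-\hat f))$ is uniformly within
$C\delta\log n$ of $d$ with probability at least $1-2n^{-2}$. Its error never
exceeds $1$, so the same bound holds in expectation.
\end{proof}

\end{document}
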